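\documentclass[11pt]{amsart}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\DeclareMathOperator{\Law}{Law}

\title[Powers of random elements of compact Lie groups]{Powers of random elements of compact connected Lie groups by one change of variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\keywords{random matrix, high powers, total variation, compact Lie group}

\begin{document}

\begin{abstract}
Let $U$ be a random element of a compact connected Lie group that is conjugate to an absolutely continuous random element of a maximal torus. Phillips proved that the eigenvalue law of $U^m$ tends to the law that Rains found for high powers of a Haar element, and that the two laws agree for $m>M$ if the density on the torus is a Laurent polynomial of degree at most $M$ in each variable. We deduce both assertions from one translation in an integral. Averaging over the translation gives the limit, in total variation, and a particular choice of it gives the equality. The same estimate yields Phillips's theorem on the limit law of $U^m$ itself.
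\end{abstract}

\maketitle

\tableofcontents

\section{Introduction}

The eigenvalues of a Haar-distributed matrix $H$ in the unitary group $\mathbb U(N)$ repel one another. Listed in random order, they have the density
\[
\frac1{N!}\prod_{1\le j<k\le N}|z_j-z_k|^2
\]
on $(\mathbb S^1)^N$. Rains \cite{rains} found that taking powers removes the repulsion entirely: once $d\ge N$, the eigenvalues of $H^d$ are independent and uniform. For connected groups, his general result \cite[Theorem 2.1]{rains} can be put as follows.

\begin{theorem}[Rains]\label{thm:rains}
Let $H_L$ be Haar-distributed on a compact connected Lie group $L$, and let $Y$ be Haar-distributed on a maximal torus. For all $d$ beyond a threshold depending only on $L$, and for every finite-dimensional unitary representation $\phi$, the eigenvalues of $\phi(H_L^d)$ and of $\phi(Y)$ have the same law.
\end{theorem}

Powers below the threshold are treated in \cite{rains2}, and Meckes and Meckes \cite{meckes} estimate the spectral measures of powers in the classical groups. Phillips \cite{phillips} moved beyond Haar measure. He showed that, under an absolute continuity hypothesis, Rains's law is the limit of the eigenvalue laws of $U^m$, and he found the limit law of $U^m$ as well.

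Phillips gives two proofs of the underlying limit on the torus. The first computes Fourier coefficients, applies the Riemann--Lebesgue lemma, and invokes the Fourier criterion for weak convergence. The second constructs the transfer operator of the power map, shows that it is a contraction, and studies its Riemann sums on step functions. He then reaches eigenvalues by decomposing the representation into monomials and comparing with Rains's theorem. The limit on the torus is a case of Poincar\'e's method of arbitrary functions. The shortest earlier treatment we know that also handles a dependent companion variable is Bouleau's \cite[Proposition 1 and Theorem 4]{bouleau}. It takes the Fourier route too, and it covers some singular laws that lie outside the theorems considered here.

This paper gives a simpler proof of Phillips's theorems, based on the following observation. Suppose that $X$ has a density on $\mathbb R^n/\mathbb Z^n$, and let $\xi$ be uniform on $[0,1)^n$ and independent of $X$. Then
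\[
m(X+\xi/m)=mX+\xi
\]
is \emph{exactly} uniform, while the small perturbation $\xi/m$ hardly changes the law of $X$ in total variation. So $mX$ is nearly uniform. This needs no Fourier transform, convergence criterion or transfer operator. Since it applies to all bounded Borel test functions at once, there is no need to decompose the representation either. Its analytic input is the continuity of translation in $L^1$, which is just the first ingredient of the usual proof of the Riemann--Lebesgue lemma.

That proof, by a shift of half a period, is also the model for our shift; see \cite[Chapter II, \S4]{zygmund}. The limit in Theorem \ref{thm:torus} below is Fej\'er's lemma, found in the same section for the circle. Total variation results for multiples modulo one, including work of Kemperman, are presented by Engel \cite{engel}, and the exactness for polynomial densities is Rains's observation. We claim none of these facts or the shifting device as new. Our contribution is to derive all of the statements below from the single identity \eqref{eq:shift}.

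\subsection{Background and notation}

Throughout, $L$ is a compact connected Lie group, as in \cite{phillips}, and $T$ is a maximal torus of dimension $n$. We write $\mu_L$, $\mu_T$ and $\mu_{L/T}$ for the invariant probability measures, and $H_L$ and $Y$ for random elements with laws $\mu_L$ and $\mu_T$. The smooth surjection
\[
\psi:L/T\times T\to L,\qquad \psi(vT,t)=vtv^{-1},
\]
satisfies $\psi(a,t)^m=\psi(a,t^m)$.

Fix an isomorphism $z=(z_1,\dots,z_n):T\to(\mathbb S^1)^n$. A \emph{Laurent polynomial of degree at most $M$} is a linear combination of the functions $z_1^{k_1}\cdots z_n^{k_n}$ with every $|k_j|\le M$.

Given a unitary representation $\phi$ of $L$ of dimension $N$, let $\sigma(u)$ be the multiset of eigenvalues of $\phi(u)$. The map $\sigma:L\to(\mathbb S^1)^N/S_N$ is continuous and constant on conjugacy classes.

The proofs of the main results quote two textbook facts, both of which are also used in \cite{phillips}.
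\begin{itemize}
\item[(A)] \emph{Weyl's integration formula} \cite[IV.1.11]{btd}. There is a Laurent polynomial $\Delta$, which is a probability density on $T$, with the following property. If $Z$ has density $\Delta$, and $V$ has law $\mu_L$ and is independent of $Z$, then $VZV^{-1}$ has law $\mu_L$. (Up to a constant, $\Delta$ is the product of $1-\alpha$ over the roots $\alpha:T\to\mathbb S^1$.)
\item[(B)] A smooth map between manifolds of equal dimension sends null sets to null sets \cite[Theorem 6.9]{lee}.
\end{itemize}
Neither enters the convergence argument. Fact (A) identifies the limit in terms of $H_L$, and (B) checks a sufficient condition for the hypothesis.

Finally, $D$ is any positive integer such that the law of $\sigma(H_L^d)$ is the same for all $d\ge D$. We do not assume Theorem \ref{thm:rains}: it, and hence the existence of $D$, comes out of the proof.

\subsection{Statement of main results}

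Let $U$ be a random element of $L$. Following \cite{phillips}, a \emph{random preimage} of $U$ is a random element $(U_{L/T},U_T)$ of $L/T\times T$ with $\psi(U_{L/T},U_T)=U$ almost surely. We fix an arbitrary one; its two components may depend on each other in any way.

In Section \ref{sec:eig} we prove \cite[Theorem 1.2]{phillips}, with the convergence stated in total variation.

\begin{theorem}\label{thm:eig}
Let $\phi$ be a finite-dimensional unitary representation of $L$. Assume that $\Law(U_T)\ll\mu_T$, which holds in particular when $\Law(U)\ll\mu_L$.
\begin{enumerate}
\item As $m\to\infty$, the eigenvalue law of $\phi(U^m)$ converges to that of $\phi(H_L^D)$ in total variation, and therefore weakly.
\item If the density of $U_T$ is a Laurent polynomial of degree at most $M$, then these two laws coincide for every $m>M$.
\end{enumerate}
\end{theorem}

In Section \ref{sec:group} we prove its companion \cite[Theorem 1.3]{phillips}.

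\begin{theorem}\label{thm:group}
Assume that $\Law(U_T)\ll\mu_T$, and take $Y$ with law $\mu_T$ independent of $U_{L/T}$. Then the law of $U^m$ converges weakly to that of $\psi(U_{L/T},Y)$.
\end{theorem}

We also show that this last convergence holds in total variation when $\Law(U)\ll\mu_L$, but not in general. Section \ref{sec:pre} briefly explains why the choice of preimage is immaterial.

\section{Limit laws of eigenvalues}\label{sec:eig}

We begin on the torus. Writing $z_j=e^{2\pi ix_j}$ identifies $T$ with $\mathbb R^n/\mathbb Z^n$, the measure $\mu_T$ with $dx$, and $t\mapsto t^m$ with $x\mapsto mx$. Unmarked integrals are over $T$. For $f\in L^1(T)$ and $m\ge1$, put
\[
\omega_m(f)=\int_{[0,1)^n}\|f(\,\cdot-y/m)-f\|_1\,dy .
\]
Then $\omega_m(f)\to0$, by the continuity of translation. (For continuous $h$ this is uniform continuity. Such $h$ are dense in $L^1$, and $\omega_m(f)\le\omega_m(h)+2\|f-h\|_1$.)

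\begin{theorem}\label{thm:torus}
If $f\in L^1(T)$ and $g$ is a Borel function on $T$ with $|g|\le1$, then
\begin{equation}\label{eq:bound}
\left|\int f(x)g(mx)\,dx-\int f\int g\,\right|\le\omega_m(f).
\end{equation}
The left side vanishes if $f$ is a Laurent polynomial of degree less than $m$.
\end{theorem}

\subsection{Translation approach}

\begin{proof}[Proof of Theorem \ref{thm:torus}]
Let $I=\int f(x)g(mx)\,dx$. For each $y\in\mathbb R^n$, replacing $x$ by $x-y/m$ gives
\begin{equation}\label{eq:shift}
\int f(x)\,g(mx+y)\,dx=\int f(x-y/m)\,g(mx)\,dx .
\end{equation}
The right side is within $\|f(\,\cdot-y/m)-f\|_1$ of $I$. The average of the left side over $y\in[0,1)^n$ is $\int f\int g$, by Fubini's theorem. This proves \eqref{eq:bound}.

For the last claim, by linearity take $f(x)=e^{2\pi ik\cdot x}$ with every $|k_j|<m$. If $k=0$, then $\omega_m(f)=0$. If some $k_j\ne0$, let $y$ be the $j$th standard basis vector. Since $g$ is periodic, \eqref{eq:shift} reads $I=e^{-2\pi ik_j/m}I$. The factor is not $1$, so $I=0=\int f\int g$.
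\end{proof}

\subsection{Eigenvalue laws}

We first check the sufficient condition in Theorem \ref{thm:eig}. Here we keep the argument of \cite[Theorem 2.6]{phillips}, applied to the whole pair.

\begin{lemma}\label{lem:ac}
If $\Law(U)\ll\mu_L$, then $\Law(U_{L/T},U_T)\ll\mu_{L/T}\otimes\mu_T$. In particular, $\Law(U_T)\ll\mu_T$.
\end{lemma}

\begin{proof}
Let $E\subseteq L/T\times T$ be a Borel null set. By (B), $\psi(E)$ lies in a Borel null set $E'\subseteq L$, so $P((U_{L/T},U_T)\in E)\le P(U\in E')=0$.
\end{proof}

\begin{proof}[Proof of Theorems \ref{thm:rains} and \ref{thm:eig}]
Let $\rho$ be the density of $U_T$. Almost surely $U^m$ is conjugate to $U_T^m$, so $\sigma(U^m)=\sigma(U_T^m)$. For any Borel set $B$ of multisets, Theorem \ref{thm:torus} with $f=\rho$ and $g=\mathbf 1_B\circ\sigma|_T$ gives
\begin{equation}\label{eq:eig}
\big|P(\sigma(U^m)\in B)-P(\sigma(Y)\in B)\big|\le\omega_m(\rho).
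\end{equation}
The right side tends to $0$ and does not depend on $B$. The left side is $0$ if $\rho$ is a Laurent polynomial of degree at most $M<m$. This proves (1) and (2) with $Y$ in place of $H_L^D$.

Now apply the polynomial case to the Haar element $VZV^{-1}$ of (A), with its random preimage $(VT,Z)$. It shows that $\sigma(H_L^d)$ has the law of $\sigma(Y)$ for every $d>\deg\Delta$, which is Theorem \ref{thm:rains}. Taking also $d\ge D$, we see that $\sigma(H_L^D)$ has this law.
\end{proof}

\begin{remark}
The same estimate compares $s(U_T^m)$ with $s(Y)$ for any Borel map $s$ on $T$. It therefore also covers the eigenvalues of $\phi(U_T^m)$ listed as an ordered tuple, as they are in the proof in \cite{phillips}. For Lipschitz $\rho$, the bound in \eqref{eq:eig} is $O(1/m)$.
\end{remark}

\section{Limit laws of powers of group elements}\label{sec:group}

Taking powers leaves the coordinate $U_{L/T}$ untouched. We may therefore round it to finitely many values, with an error that is uniform in $m$.

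\begin{proof}[Proof of Theorem \ref{thm:group}]
Let $F:L\to[-1,1]$ be continuous and let $\varepsilon>0$. Since $F\circ\psi$ is uniformly continuous on the compact space $L/T\times T$, there are a Borel partition $A_1,\dots,A_r$ of $L/T$ and points $a_i\in A_i$ such that the functions $g_i(t)=F(\psi(a_i,t))$ satisfy
\[
|F(\psi(a,t))-g_i(t)|\le\varepsilon\qquad(a\in A_i,\ t\in T).
\]
The measure $B\mapsto P(U_{L/T}\in A_i,\ U_T\in B)$ is dominated by $\Law(U_T)$, so it has a density $f_i$, and $\int f_i=P(U_{L/T}\in A_i)$.

As $U^m=\psi(U_{L/T},U_T^m)$ almost surely, $\mathbb EF(U^m)$ is within $\varepsilon$ of $\sum_i\int f_i(x)g_i(mx)\,dx$. By independence, $\mathbb EF(\psi(U_{L/T},Y))$ is within $\varepsilon$ of $\sum_i\int f_i\int g_i$. Hence \eqref{eq:bound} gives
\[
\big|\mathbb EF(U^m)-\mathbb EF(\psi(U_{L/T},Y))\big|\le2\varepsilon+\sum_{i=1}^r\omega_m(f_i).
\]
Let $m\to\infty$ and then $\varepsilon\to0$.
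\end{proof}

This completes the proofs of the main results. When $U$ itself has a density, the rounding can be skipped and the conclusion improves.

\begin{corollary}\label{cor:tv}
If $\Law(U)\ll\mu_L$, the convergence in Theorem \ref{thm:group} holds in total variation.
\end{corollary}

\begin{proof}
By Lemma \ref{lem:ac}, the pair $(U_{L/T},U_T)$ has a density $f(a,t)$. Given a Borel set $B\subseteq L$, apply \eqref{eq:bound} to $f(a,\cdot)$ and $\mathbf 1_B(\psi(a,\cdot))$ for almost every $a$, and integrate:
\[
\big|P(U^m\in B)-P(\psi(U_{L/T},Y)\in B)\big|\le\int_{L/T}\omega_m(f(a,\cdot))\,\mu_{L/T}(da).
\]
The integrand is at most $2\|f(a,\cdot)\|_1$, so the right side tends to $0$ by dominated convergence.
\end{proof}

A density for $U_T$ alone is not enough for this improvement.

\begin{example}
Take $L=\mathbb U(2)$ with its diagonal torus, and let $R(\theta)$ be the rotation matrix of angle $\theta$. For $x\in[0,1]^2$ set
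\[
t(x)=\operatorname{diag}(e^{2\pi ix_1},e^{2\pi ix_2}),\qquad u(x)=R(x_1)\,t(x)\,R(x_1)^{-1}.
\]
Let $X$ be uniform on $[0,1]^2$ and let $U=u(X)$, with random preimage $(R(X_1)T,t(X))$. Then $U_T$ has law $\mu_T$. Every $U^m$ lies in the $\sigma$-compact set $E=\{u(x)^k:x\in[0,1]^2,\ k\ge1\}$.

The limit $R(X_1)YR(X_1)^{-1}$ almost surely has distinct eigenvalues. If it then equals $u(x)^k$, comparing eigenlines gives $x_1=X_1$, because $|x_1-X_1|<\pi/2$. This forces $Y_{11}=e^{2\pi ikX_1}$, which has probability zero for each $k$. So the limit law gives $E$ no mass.
\end{example}

The proof of Theorem 1.3 in \cite{phillips} passes from convergence on rectangles to convergence on all Borel subsets of $L/T\times T$. The set $\psi^{-1}(E)$ shows that this intermediate claim can fail. The theorem needs only weak convergence and is unaffected.

\section{On the choice of random preimage}\label{sec:pre}

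Our proofs apply to every random preimage, and Phillips shows in \cite[Section 4]{phillips} that neither the hypothesis nor the limit depends on which one is used. This also follows quickly from a standard fact: two elements of $T$ that are conjugate in $L$ lie in the same orbit of the finite Weyl group $W=N(T)/T$ \cite[IV.2.5]{btd}.

Indeed, let $(U'_{L/T},U'_T)$ be a second random preimage of $U$, and suppose that $\Law(U_T)\ll\mu_T$. Almost surely $U_T\in W\cdot U'_T$. Since $W$ acts by automorphisms of $T$, it preserves $\mu_T$. Thus for each Borel null set $B\subseteq T$,
\[
P(U'_T\in B)\le\sum_{w\in W}P(U_T\in w\cdot B)=0 .
\]
So Theorem \ref{thm:group} applies to both preimages, and the two limits agree because each is the weak limit of $\Law(U^m)$.

\end{document}
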